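# Near-optimal $H_2$ output containment control of heterogeneous multi-agent systems by locally designed protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies $H_2$ output containment control of heterogeneous linear followers that communicate over an undirected graph. Gao, Jiao, Li and Hirche gave a sufficient condition for a distributed protocol to meet a prescribed cost bound. We show that their protocol, even with the best gains, can cost an arbitrarily large multiple of the centralized optimum. We then construct a neighbor-to-neighbor protocol that meets every strict bound that a centralized linear time-invariant (LTI) controller can meet. No follower needs the model of another follower.

For followers without imaginary-axis zeros whose local optimal loops are uniformly bounded and uniformly stable, a normalized excess cost $\delta$ is reached with a sufficiently large gain and $O(\min\{\kappa,1/\delta\}\log(2\kappa/\delta))$ additional states and signals per follower. Here $\kappa$ is the condition number of the grounded Laplacian. For fixed $\delta$, this is at most logarithmic in the number of agents. For bounded $\kappa$ it is $O(\log(1/\delta))$, and we prove a matching worst-case lower bound for LTI protocols.

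**Index Terms.** Containment control, distributed control, $H_2$ optimal control, heterogeneous agents, controller order.

## I. Introduction

Containment control is the version of consensus in which several leaders are present and the followers have to enter their convex hull. It has been solved for identical linear agents [2]. For agents with different dynamics, output containment is obtained by combining a local observer, a distributed estimate of the leaders' motion and an output regulator [3]. These works do not quantify the effect of disturbances.

An $H_2$ cost provides such a measure. Riccati-based designs that keep it below a given bound were developed for the synchronization of identical agents in [4] and of heterogeneous agents in [5]. Gao, Jiao, Li and Hirche [1] treated containment, and their result for heterogeneous agents [1, Theorem 4] is the closest to the present paper. Its condition is only sufficient. Moreover, its protocol communicates nothing about the disturbances, although the cost couples neighboring agents.

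Other methods do let the controllers cooperate. Optimal controllers for decoupled agents on acyclic graphs are derived in [6], and a plug-and-play stabilizing design is given in [7]. In both, the local order can be proportional to the size of the network. Under uniformity assumptions, truncating the centralized LQ gain to a graph neighborhood of logarithmic radius is near-optimal [8]. However, this starts from the centralized gain, and such a neighborhood can contain a number of agents polynomial in the inverse accuracy. Low-rank approximations give small controllers on strings [9]. To our knowledge, no earlier design approaches the centralized $H_2$ containment cost with logarithmic local order on general graphs.

### A. Contribution and Structure

We improve [1, Theorem 4], keeping its agents, measurements, graph and cost. The contributions are as follows.

1. We give a protocol with two common parameters, a length $\ell$ and a gain $\mu$. Each follower computes its matrices from its own model, the leaders' model and the degrees of its neighbors. Containment holds for all $\ell\ge1$ and $\mu>0$ (Theorem 1).
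2. Under uniform regularity assumptions on the followers, we bound the length and gain needed for a given accuracy (Theorem 2).
3. We replace the sufficient condition of [1] by the necessary and sufficient condition $\gamma>\gamma^*$, where $\gamma^*$ is the centralized optimum (Theorem 3). The orthogonality assumptions of [1] are not needed. With $M$ followers, the cost can improve by a factor of order $M^3$ over every choice of gains in the protocol of [1].
4. We show that, on a family of cycles, every LTI protocol needs $\Omega(\log(1/\delta))$ states per follower and signals per link (Theorem 4).

Several ingredients are borrowed. Exchanging predicted trajectories comes from cooperative model predictive control [10]. Laguerre and other shift-invariant input bases appear in [11], [12], and running the optimizer together with the plant appears in [13]. Our optimizer is Polyak's heavy ball [14], and one decay estimate uses the weighting argument of Combes and Thomas [15].

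Section II collects preliminaries. Section III presents the protocol and its analysis, and Section IV proves the lower bound. Section V gives two examples, and Section VI concludes.

## II. Preliminaries

### A. Notation and Graph Theory

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The $L_2$ or $H_2$ norm of a vector or matrix function is $\|\cdot\|_2$, with the Frobenius norm taken pointwise. Dropping a follower index means stacking vectors or forming a block diagonal matrix. A graph matrix acting on a stacked vector stands for its Kronecker product with an identity.

Agents $1,\dots,M$ are followers and agents $M+1,\dots,N$ are leaders. We set $a_{ij}=1$ if $i$ receives information from $j$, and $a_{ij}=0$ otherwise.

**Assumption 1.** The followers form a connected, simple, undirected graph, and at least one of them receives information from a leader. The leaders receive no information.

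Let $[L_1\ L_2]$ be the first $M$ rows of the Laplacian. Then $L_1>0$ and $-L_1^{-1}L_2$ is row stochastic [2]. Let $\lambda_1$ and $\lambda_M$ be the extreme eigenvalues of $L_1$. Put $\kappa=\lambda_M/\lambda_1$ and $\nu_i=(L_1)_{ii}$. We have $1\le\max_i\nu_i\le\lambda_M\le2\max_i\nu_i$. Summing differences along a path to a leader gives $x_i^2\le Mx^\top L_1x$. Hence $\lambda_1\ge M^{-2}$ and $\kappa\le2N^3$.

Define $\omega_i=2\nu_i^2+2\sum_{j\le M}a_{ij}\nu_j$ and $\Omega=\operatorname{diag}(\omega_i)$. By Cauchy–Schwarz, $|L_1x|^2\le\sum_j2\nu_j\sum_i|(L_1)_{ji}|x_i^2$. Thus
$$L_1^2\le\Omega\le4\lambda_M^2I.\tag{1}$$

### B. $H_2$ Optimal Control for Linear Systems

Consider the system
$$\dot x=Ax+Bu+Ed,\qquad y=C_1x+D_1d,\qquad z=C_2x+D_2u.$$
Suppose that $(A,B)$ is stabilizable, $(C_1,A)$ is detectable, $D_1D_1^\top=I$ and $D_2^\top D_2>0$. We call the system *regular* if, for all imaginary $s$,
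$$\begin{bmatrix}A-sI&B\\C_2&D_2\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}A-sI&E\\C_1&D_1\end{bmatrix}$$
have full column rank and full row rank, respectively.

**Lemma 1** ([16, Ch. 14]). *For a regular system there are $P,Q\ge0$ and gains $F,G$ such that $A_F=A+BF$ and $A_G=A+GC_1$ are Hurwitz and, with $C_F=C_2+D_2F$ and $E_G=E+GD_1$,*
$$\begin{aligned}A_F^\top P+PA_F+C_F^\top C_F&=0,&B^\top P+D_2^\top C_F&=0,\\A_GQ+QA_G^\top+E_GE_G^\top&=0,&C_1Q+D_1E_G^\top&=0.\end{aligned}\tag{2}$$
*The least squared $H_2$ norm from $d$ to $z$ over stabilizing LTI controllers is $\operatorname{tr}(C_2QC_2^\top)+\operatorname{tr}(G^\top PG)$. It is attained by $\dot w=Aw+Bu+G(C_1w-y)$, $u=Fw$.*

For $d=0$, $x(0)=\xi$ and $u=Fx+h$ with $h\in L_2$, write the output as $z=\mathcal O\xi+\Theta h$. Differentiating $x^\top Px$ and using (2) gives
$$\|\mathcal O\xi+\Theta h\|_2^2=\xi^\top P\xi+\|D_2h\|_2^2.\tag{3}$$

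The Laguerre functions $\phi_0,\phi_1,\dots$ have Laplace transforms $\frac{\sqrt2}{s+1}q^k$, where $q=\frac{s-1}{s+1}$. They form an orthonormal basis of $L_2[0,\infty)$. The vector $\phi=(\phi_0,\dots,\phi_{\ell-1})^\top$ satisfies $\dot\phi=\Lambda\phi$ and $\phi(0)=\sqrt2\,\mathbf 1$. Here $\Lambda$ is lower triangular, with $-1$ on the diagonal and $-2$ below it.

We identify $\sum_kf_k\phi_k$ with the element $\sum_kf_kq^k$ of the Hardy space $H^2$ of the unit disc. Substituting $s=(1+q)/(1-q)$ shows that $\mathcal O$ and $\Theta$ become multiplication by
$$\mathcal O(q)=\mathsf C(I-q\mathsf A)^{-1},\qquad\Theta(q)=\mathsf D+q\mathsf C(I-q\mathsf A)^{-1}\mathsf B,\tag{4}$$
where, with $\mathsf R=(I-A_F)^{-1}$,
$$\mathsf A=I-2\mathsf R,\quad\mathsf B=-\sqrt2\,\mathsf RB,\quad\mathsf C=\sqrt2\,C_F\mathsf R,\quad\mathsf D=D_2+C_F\mathsf RB.$$
For $h=(\phi^\top\otimes I)\alpha$, the first $\ell$ Laguerre coefficients of $z$ are therefore $\Phi\xi+\Psi\alpha$. The matrix $\Phi$ stacks $\mathsf C,\mathsf{CA},\dots,\mathsf{CA}^{\ell-1}$. The matrix $\Psi$ is block lower triangular Toeplitz with first column $\mathsf D,\mathsf{CB},\dots,\mathsf{CA}^{\ell-2}\mathsf B$.

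## III. Near-optimal $H_2$ output containment control of heterogeneous linear multi-agent systems

### A. Problem Formulation

The leaders are $\dot x_j=Sx_j$, $z_j=Rx_j$, with $x_j\in\mathbb R^r$ and $z_j\in\mathbb R^p$. The followers are
$$\dot x_i=A_ix_i+B_iu_i+E_id_i,\quad y_i=C_{1i}x_i+D_{1i}d_i,\quad z_i=C_{2i}x_i+D_{2i}u_i,$$
with $x_i\in\mathbb R^{n_i}$ and $z_i\in\mathbb R^p$. Subscripts $f$ and $l$ denote stacking over followers and leaders.

**Assumption 2.** Each $(A_i,B_i)$ is stabilizable, each $(C_{1i},A_i)$ is detectable, $D_{1i}D_{1i}^\top=I$ and $D_{2i}^\top D_{2i}=I$. The eigenvalues of $S$ are imaginary. There exist $\Pi_i,\Gamma_i$ with
$$A_i\Pi_i+B_i\Gamma_i=\Pi_iS,\qquad C_{2i}\Pi_i+D_{2i}\Gamma_i=R.\tag{5}$$

All of this is assumed in [1, Theorem 4], which also requires $D_{1i}E_i^\top=0$ and $D_{2i}^\top C_{2i}=0$. As there, the performance output is $\epsilon=L_1z_f+L_2z_l$. If $\epsilon\to0$, the followers' outputs approach the convex hull of the leaders' outputs.

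**Definition 1.** A *controller* is a finite-dimensional LTI system with inputs $y_f,x_l$ and output $u$. It is *stabilizing* if the closed loop with $x_l=0$ is internally stable. Its cost $J$ is then the squared $H_2$ norm from $d$ to $\epsilon$. It *achieves output containment* if, in addition, $\epsilon\to0$ for $d=0$ and all initial states. The infimum of $J$ over all stabilizing controllers, with no communication constraint, is denoted by $\gamma^*$.

Suppose that the followers are regular, and let $P_i,Q_i,F_i,G_i$ be given by Lemma 1. The stacked system with output $L_1z_f$ is then regular too. Its filter data are the block diagonal matrices $Q,G$. Let $P_c$ be its control Riccati solution. Then
$$\gamma^*=J_e+\operatorname{tr}(G^\top P_cG),\qquad J_e=\sum_i(L_1^2)_{ii}\operatorname{tr}(C_{2i}Q_iC_{2i}^\top).\tag{6}$$

The protocol of [1] consists of
$$\begin{aligned}\dot w_i&=A_iw_i+B_iu_i+G_i(C_{1i}w_i-y_i),\\\dot v_i&=Sv_i+\sum_{j\le M}a_{ij}(v_j-v_i)+\sum_{j>M}a_{ij}(x_j-v_i),\end{aligned}\tag{7}$$
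and $u_i=F_i(w_i-\Pi_iv_i)+\Gamma_iv_i$, with free gains $F_i,G_i$. The disturbances do not enter $v$, so the map from $d$ to $z_f$ is block diagonal. Hence $J=\sum_i(L_1^2)_{ii}J_i$, where $J_i$ is the cost of follower $i$ in isolation. Let $\gamma_i^*$ be the optimal cost of that follower. No gains in this protocol give a cost below
$$\gamma_0=\sum_i(L_1^2)_{ii}\gamma_i^*.$$
The condition of [1, Theorem 4] requires even $\gamma>M\lambda_M^2\max_i\gamma_i^*\ge\gamma_0$. Section V shows that $\gamma_0/\gamma^*$ is unbounded.

**Problem 1.** Given any $\gamma>\gamma^*$, find a protocol that communicates only between neighbors, achieves output containment and has $J<\gamma$.

### B. Protocol Design

Until Theorem 3, the followers are regular and $F_i,G_i$ are the gains from Lemma 1. Fix $\ell\ge1$ and $\mu>0$, and form $\Phi_i,\Psi_i$ as in Section II-B. Follower $i$ runs (7) together with
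$$\begin{aligned}\xi_i&=w_i-\Pi_iv_i,\qquad c_i=\Phi_i\xi_i+\Psi_i\alpha_i,\\\dot\alpha_i&=(\Lambda^\top\otimes I)\alpha_i-\mu\Big(\eta_i+\Psi_i^\top\sum_j(L_1)_{ij}\beta_j\Big),\\\dot\beta_i&=\mu\Big(\sum_j(L_1)_{ij}c_j-\beta_i\Big),\\\dot\eta_i&=\mu\big(\omega_i(\alpha_i-\Psi_i^\top c_i)-\eta_i\big),\\u_i&=F_i\xi_i+\Gamma_iv_i+h_i,\qquad h_i=(\phi(0)^\top\otimes I)\alpha_i.\end{aligned}\tag{8}$$
The vector $\alpha_i$ describes a planned correction of the input, and $c_i$ summarizes the output that this plan would produce. The order is at most $n_i+r+3p\ell$. Each follower sends its neighbors the $r+2p\ell$ signals $(v_i,c_i,\beta_i)$, which depend only on its own protocol state.

Put
$$e=x_f-w,\quad\tilde v=v+L_1^{-1}L_2x_l,\quad\hat z=C_F\xi+D_2h.$$
By (5),
$$\begin{aligned}\dot e&=A_Ge+E_Gd,\qquad\dot{\tilde v}=(I\otimes S-L_1\otimes I)\tilde v,\\\dot\xi&=A_F\xi+Bh-G(C_1e+D_1d)+\Pi L_1\tilde v,\\\epsilon&=L_1\big(C_2e+\hat z+(I\otimes R)\tilde v\big).\end{aligned}\tag{9}$$
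Setting $e$, $\tilde v$ and $d$ to zero leaves an autonomous *auxiliary system* $\dot\chi=\mathcal A\chi$ in $\chi=(\xi,\alpha,\beta,\eta)$. Let $\mathcal J(x)$ be the value of $\|L_1\hat z\|_2^2$ along its solution from $\chi(0)=(x,0,0,0)$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and let the followers be regular. For every $\ell\ge1$ and $\mu>0$, the protocol (7), (8) achieves output containment. For $d=0$ also $e\to0$ and $\tilde v\to0$. Its cost is*
$$J=J_e+\sum_x\mathcal J(x),\tag{10}$$
*where $x$ runs over the columns of $G$.*

*Proof.* Associate with $(\xi,\alpha)$ the predicted outputs
$$\zeta_i=\mathcal O_i\xi_i+\Theta_i(\phi^\top\otimes I)\alpha_i\in L_2.$$
Let $\mathcal P$ project each component onto $\operatorname{span}(\phi_0,\dots,\phi_{\ell-1})$. By (1) we may define
$$V(\xi,\alpha)=\|L_1\zeta\|_2^2+\|(I-\mathcal P)(\Omega-L_1^2)^{1/2}\zeta\|_2^2.\tag{11}$$
The coefficients of $\mathcal P\zeta$ are $c$, so (3) gives
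$$V=|L_1c|^2+\sum_i\omega_i\big(\xi_i^\top P_i\xi_i+|\alpha_i|^2-|c_i|^2\big).$$
Therefore
$$g:=\tfrac12\nabla_\alpha V=\Psi^\top L_1^2c+\Omega(\alpha-\Psi^\top c).$$
Put $\rho=\eta+\Psi^\top L_1\beta$, and let $\bar\Lambda$ be block diagonal with blocks $\Lambda^\top\otimes I$. Along the auxiliary system,
$$\dot\xi=A_F\xi+Bh,\qquad\dot\alpha=\bar\Lambda\alpha-\mu\rho,\qquad\dot\rho=\mu(g-\rho).$$

First omit the term $-\mu\rho$. Since $\phi(\tau)^\top e^{\Lambda^\top t}=\phi(\tau+t)^\top$, the resulting flow of $(\xi,\alpha)$ replaces $\zeta$ by its left shift $\zeta(\cdot+t)$. The first term of (11) then has derivative $-|L_1\zeta(0)|^2=-|L_1\hat z|^2$. The second term is a squared distance to a subspace invariant under left shifts. Left shifts are contractions, so this term does not increase.

Restoring $-\mu\rho$, we obtain
$$\dot V\le-|L_1\hat z|^2-2\mu g^\top\rho,\tag{12}$$
and hence
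$$\tfrac{d}{dt}\big(V+|\rho|^2\big)\le-|L_1\hat z|^2-2\mu|\rho|^2.\tag{13}$$
Thus $\rho\in L_2$ on every solution. The matrices $\bar\Lambda$, $A_F$ and $-\mu I$ are Hurwitz, so $\alpha$, then $\xi$, and then $\beta,\eta$ belong to $L_2$. It follows that $\mathcal A$ is Hurwitz. The matrices $A_G$ and $I\otimes S-L_1\otimes I$ are also Hurwitz. The cascade structure of (9) gives internal stability and the stated limits.

For the cost we have $\tilde v=0$ and $\dot\chi=\mathcal A\chi-\mathcal G(C_1e+D_1d)$, where $\mathcal G=[G^\top\ 0\ 0\ 0]^\top$. Let $\mathcal A\Sigma+\Sigma\mathcal A^\top+\mathcal G\mathcal G^\top=0$. The controllability Gramian of $(e,\chi)$ is $\operatorname{blockdiag}(Q,\Sigma)$, because the off-diagonal block of its Lyapunov equation is $-\mathcal G(C_1Q+D_1E_G^\top)=0$. This proves (10). ∎

To estimate (10), fix $\theta\ge1$ such that, for every follower,
$$n_i,\ \|A_{Fi}\|,\ \|B_i\|,\ \|C_{Fi}\|,\ \|G_i\|\le\theta,\qquad\operatorname{Re}\operatorname{spec}(A_{Fi})\le-1/\theta.\tag{14}$$
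These conditions concern single followers, and all followers may be different. In the rest of this section, $C$ denotes positive constants that depend only on $\theta$. The symbol $\Upsilon$ denotes quantities of the form $C(\ell\lambda_M\kappa)^C$. Both may change from line to line. The matrices $A_{Fi}$ allowed by (14) form a compact set of Hurwitz matrices, so $\|e^{A_Ft}\|\le Ce^{-t/C}$ and $\|P\|\le C$.

The next lemma shows that for large $\mu$ the protocol does almost as well as the best plan of length $\ell$.

**Lemma 2.** *Let $V_0(x)=\min_\alpha V(x,\alpha)$. For $\mu\ge1$,*
$$\mathcal J(x)\le V_0(x)+\Upsilon\mu^{-1/2}|x|^2.$$

*Proof.* Let $|x|=1$, and write $g=H\alpha+H'\xi$. By (1) and (11), $\lambda_1^2\|\zeta\|_2^2\le V\le4\lambda_M^2\|\zeta\|_2^2$. With (3) this gives
$$\lambda_1^2I\le H\le4\lambda_M^2I,\qquad\|H'\|\le C\lambda_M^2.$$
Note also that $1/\lambda_1\le\kappa$ and $\|\Lambda\|\le2\ell$.

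Integrating (13) gives $\|\hat z\|_2\le\Upsilon$ and $\|\rho\|_2\le\Upsilon\mu^{-1/2}$. By (3), the applied correction satisfies $\|h\|_2\le\|\hat z\|_2$. Hence $\|\xi\|_2\le\Upsilon$. Next,
$$\dot g=f-\mu H\rho,\qquad f=H\bar\Lambda\alpha+H'(A_F\xi+Bh).$$
Since $\alpha=H^{-1}(g-H'\xi)$, we have $\|f\|_2\le\Upsilon(1+\|g\|_2)$. Moreover,
$$\tfrac{d}{dt}\big(g^\top\rho+\tfrac12|\rho|^2\big)=\mu|g|^2-\mu\rho^\top(I+H)\rho+f^\top\rho.$$
The left side integrates to zero because $\rho(0)=0$. Thus
$$\|g\|_2^2\le\Upsilon\mu^{-1}+\Upsilon\mu^{-3/2}(1+\|g\|_2).$$
This implies $\|g\|_2\le\Upsilon\mu^{-1/2}$ and $\|f\|_2\le\Upsilon$.

Finally, $V_0(\xi)=V-g^\top H^{-1}g$. By (12),
$$\tfrac{d}{dt}V_0(\xi)\le-|L_1\hat z|^2-2g^\top H^{-1}f.$$
Integration and Cauchy–Schwarz finish the proof. ∎

It remains to show that short plans are nearly optimal. We use the representation (4) and put $Z(q)=\mathcal O(q)G$. A *plan* is a matrix function $U\in H^2$ with one column for each column of $G$. Applying (3) to the stacked system shows that $x^\top P_cx$ is the least value of $\|L_1z_f\|_2^2$ over undisturbed $L_2$ trajectories starting at $x$. Consequently,
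$$j_0:=\min_U\|L_1(Z+\Theta U)\|_2^2=\operatorname{tr}(G^\top P_cG).\tag{15}$$

For a power series $X$, write $X^\sigma(q)=X(e^\sigma q)$. The functions $Z$ and $\Theta$ are block diagonal. By (14) and compactness, they are analytic and bounded by $C$ on a disc whose radius exceeds one and depends only on $\theta$. Hence there is $\sigma_0>0$, depending only on $\theta$, such that for $|\sigma|\le\sigma_0$ the matrix $e^\sigma\mathsf A$ is Schur stable and
$$\|\Theta^\sigma-\Theta\|_\infty\le C|\sigma|\le\tfrac12,\qquad\|(Z^\sigma)_k\|\le Ce^{-\sigma_0k},\qquad\|Z^\sigma\|_2\le C\sqrt M.\tag{16}$$
Here $\|\cdot\|_\infty$ is the supremum of the operator norm on the unit circle, and the subscript $k$ denotes a Taylor coefficient. By (3), multiplication by $\Theta$ is an isometry.

**Lemma 3.** *For $0<\sigma\le\sigma_0$ there is a plan $U$ with*
$$\|U^\sigma\|_2\le C\kappa\sqrt M,\qquad\|L_1(Z+\Theta U)\|_2^2\le j_0+C\sigma M\lambda_M^2.$$
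*There is also $\sigma_1>0$, depending only on $\theta$, such that the last term can be omitted when $\sigma\le\sigma_1/\kappa$.*

*Proof.* For $|\sigma|\le\sigma_0$, consider the weighted problem
$$j(\sigma)=\min_{Y\in H^2}\|L_1(Z^\sigma+\Theta^\sigma Y)\|_2^2.$$
By (16), multiplication by $L_1\Theta^\sigma$ is bounded below by $\lambda_1/2$. It depends smoothly on $\sigma$ in operator norm. Hence the minimizer $Y$ is unique, and the normal equations show that $j$ is smooth. Since $-L_1\Theta^\sigma Y$ is an orthogonal projection of $L_1Z^\sigma$, we have $\|Y\|_2\le C\kappa\sqrt M$. Let $X=L_1(Z^\sigma+\Theta^\sigma Y)$ be the optimal response. We bound $j'(\sigma)$ independently of $\kappa$.

By (4), this is a discrete-time LQ problem for $(e^\sigma\mathsf A,e^\sigma\mathsf B,L_1\mathsf C,L_1\mathsf D)$, with the columns of $G$ as initial states. The optimal input depends linearly on the initial state, and its tail is optimal for the next state. It is therefore generated by a state feedback. All optimal trajectories are square summable, so this feedback is stabilizing. Thus $X$ and $Y$ are analytic beyond the unit circle, and the block Hankel matrix $\mathcal H=[X_{a+b+1}]_{a,b\ge0}$ has rank at most $\sum_in_i\le\theta M$.

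Using $Y^t$ as a competitor gives $j(\sigma+t)\le\sum_ke^{2kt}\|X_k\|_F^2$ for small $|t|$, with equality at $t=0$. Therefore, for $|\sigma|<\sigma_0$,
$$j'(\sigma)=2\sum_kk\|X_k\|_F^2=2\|\mathcal H\|_F^2\le2\theta M\|X\|_\infty^2.\tag{17}$$
The last step uses the rank bound and the standard inequality $\|\mathcal H\|\le\|X\|_\infty$ [17].

The subspace $L_1\Theta^\sigma H^2$ is closed and invariant under multiplication by $q$. By the Beurling–Lax theorem [17], it equals $\mathcal IH^2$ for a bounded analytic matrix function $\mathcal I$ with isometric boundary values. Hence
$$X=L_1Z^\sigma-\mathcal I\,[\mathcal I^*L_1Z^\sigma]_+,$$
where $[\cdot]_+$ keeps the nonnegative powers of $q$. The $k$th coefficient of the bracket is $\sum_{b\ge k}\mathcal I_{b-k}^*L_1(Z^\sigma)_b$. Since $\|\mathcal I_b\|\le1$, (16) gives
$$\|X\|_\infty\le\lambda_M\sum_b(b+2)\|(Z^\sigma)_b\|\le C\lambda_M.$$
Integrating (17) yields $j(\sigma)\le j_0+C\sigma M\lambda_M^2$ for $\sigma>0$. The plan $U=Y^{-\sigma}$ has cost $\|X^{-\sigma}\|_2^2\le j(\sigma)$. This proves the first claim.

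For the second claim, give $H^2$ the equivalent norm $\|Y\|_*=\|L_1\Theta Y\|_2\ge\lambda_1\|Y\|_2$. If $\sigma\le\sigma_1/\kappa$ and $\sigma_1$ is small enough, (16) gives
$$\|L_1(\Theta^{\pm\sigma}-\Theta)Y\|_2\le\tfrac14\|Y\|_*.$$
Consequently $\langle L_1\Theta^{-\sigma}Y,L_1\Theta^\sigma Y\rangle\ge\frac7{16}\|Y\|_*^2$. By the Lax–Milgram lemma there is $Y$ with $\|Y\|_*\le3\|L_1Z^\sigma\|_2$ and
$$\langle L_1\Theta^{-\sigma}Y',\,L_1(Z^\sigma+\Theta^\sigma Y)\rangle=0\quad\text{for all }Y'\in H^2.$$
Put $U=Y^{-\sigma}$, and take $Y'=(U')^{-\sigma}$ for an arbitrary plan $U'$. The exponential weights cancel in the inner product, so $\langle L_1\Theta U',L_1(Z+\Theta U)\rangle=0$. Thus $U$ attains the minimum in (15), and $\|U^\sigma\|_2\le C\kappa\sqrt M$. ∎

We can now state the main quantitative result.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the followers be regular and satisfy (14). There is $C$, depending only on $\theta$, with the following property. If $0<\delta\le1$ and*
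$$\ell\ge C\min\{\kappa,1/\delta\}\log(2\kappa/\delta),\qquad\mu\ge C(\ell\lambda_M\kappa)^C\delta^{-2},$$
*then the protocol (7), (8) achieves output containment and*
$$\gamma^*\le J\le\gamma^*+\delta M\lambda_M^2.$$

*Proof.* Containment and the lower bound follow from Theorem 1 and Definition 1.

Take $\sigma=\sigma_2\max\{\delta,1/\kappa\}$, where $\sigma_2\le\min\{\sigma_0,\sigma_1\}$ is a small constant depending only on $\theta$. Apply the first part of Lemma 3 if $\delta\ge1/\kappa$, and the second part otherwise. In both cases we obtain a plan $U$ with
$$\|U^\sigma\|_2\le C\kappa\sqrt M,\qquad\|L_1(Z+\Theta U)\|_2^2\le j_0+\tfrac\delta3M\lambda_M^2.$$
Let $\bar U$ consist of the first $\ell$ terms of $U$, and put $\zeta=Z+\Theta\bar U$. By (16), $\|\zeta^\sigma\|_2\le C\kappa\sqrt M$. With $\tau=\kappa e^{-\sigma\ell}$, it follows that
$$\|U-\bar U\|_2\le C\tau\sqrt M,\qquad\|(I-\mathcal P)\zeta\|_2\le C\tau\sqrt M.$$
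Insert the columns of $\bar U$ into (11). Using (1) and $j_0\le\|L_1Z\|_2^2\le CM\lambda_M^2$, we get
$$\sum_xV_0(x)\le j_0+M\lambda_M^2\Big(\tfrac\delta3+C(\tau+\tau^2)\Big).$$
The condition on $\ell$ makes $C(\tau+\tau^2)\le\delta/3$. Now (6), (10), (15), Lemma 2 and $\|G\|_F^2\le CM$ give
$$J\le\gamma^*+\tfrac{2\delta}3M\lambda_M^2+M\Upsilon\mu^{-1/2}.$$
The condition on $\mu$ makes the last term at most $\delta M/3$. Since $\lambda_M\ge1$, the claim follows. ∎

**Remark 1.** Since $\kappa\le2N^3$, a length $\ell=O(\delta^{-1}\log(N/\delta))$ suffices on every graph satisfying Assumption 1. For bounded $\kappa$, a length $O(\log(2/\delta))$ suffices, independently of the number of agents.

**Remark 2.** The normalization $M\lambda_M^2$ is the one in [1, Theorem 4]. It yields a relative bound $J\le(1+\delta)\gamma^*$ in two situations.

- By (3) and (6), $\gamma^*\ge\lambda_1^2\sum_i\gamma_i^*$. If the average of the $\gamma_i^*$ is bounded away from zero, then $\ell=O(\kappa\log(2\kappa/\delta))$ suffices.
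- We also have $\gamma^*\ge J_e$. If $\max_i\nu_i/\min_i\nu_i$ is bounded and the average of $\operatorname{tr}(C_{2i}Q_iC_{2i}^\top)$ is bounded away from zero, then $\ell=O(\delta^{-1}\log(N/\delta))$ suffices.

Regularity is not needed to solve Problem 1. For $t>0$, define the *augmented followers* as follows. Replace $E_i$ and $D_{1i}$ by $[E_i\ \ tI]$ and $[D_{1i}\ \ 0]$. Append $tx_i$, padded with zeros to a common length, to $z_i$. These followers are regular.

**Theorem 3.** *Let Assumptions 1 and 2 hold. The following statements are equivalent.*

1. *$\gamma>\gamma^*$.*
2. *Some controller, possibly centralized, achieves output containment with $J<\gamma$.*
3. *For suitable $\ell$ and $\mu$, the protocol (7), (8) achieves output containment with $J<\gamma$. If some follower is not regular, the protocol is designed for the augmented followers with a suitable $t>0$ and the original $\Pi_i,\Gamma_i$.*

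*Proof.* The implications 3 ⇒ 2 ⇒ 1 hold by definition. For regular followers, 1 ⇒ 3 follows from Theorem 2, since a given network satisfies (14) for some $\theta$.

In general, fix a stabilizing controller with cost below $\gamma$. Its cost for the augmented followers tends to its original cost as $t\to0$. Thus the augmented optimum is below $\gamma$ for small $t$.

The stability and cost arguments above do not use the second equation of (5). They therefore give a stabilizing protocol with augmented cost below $\gamma$. Deleting the added disturbances and outputs cannot increase the cost. The last line of (9) still holds for the original outputs, so containment follows. ∎

## IV. A lower bound on communication and protocol order

### A. Problem Formulation

For identical regular followers, $P_c=L_1^2\otimes P_1$ and hence $\gamma^*=\gamma_0$. Nothing about the disturbances then has to be communicated. We show that two types of scalar followers already force the logarithm in Theorem 2.

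**Definition 2.** A *protocol of width $k$* is a controller composed of one finite-dimensional LTI system per follower. This system produces $u_i$ from $y_i$, the states of adjacent leaders and the messages of neighboring followers. Each message has at most $k$ components and is a linear function of the sender's protocol state and measurement.

No restriction is placed on the gains, on the order, or on the information used in the design.

Place $M=2n$ followers on a cycle, with $n\ge4$ even, and alternate the two types
$$\begin{aligned}\text{I:}\quad&\dot x=u+d',&&y=x+d'',&&z=(x,u)^\top,\\\text{II:}\quad&\dot x=-x+u,&&y=x+d'',&&z=(u,0)^\top.\end{aligned}\tag{18}$$
Each follower of type II receives information from exactly one leader, and those of type I from none. Take $S=0$ and $R=(1,0)^\top$. Then (5) holds with $(\Pi,\Gamma)=(1,0)$ and $(1,1)$, respectively. Both types are regular and satisfy all assumptions of [1].

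Ordering the followers by type gives
$$L_1=\begin{bmatrix}2I&-T\\-T^\top&3I\end{bmatrix},$$
where $T$ is the identity plus a cyclic shift. The matrix $K=TT^\top=T^\top T$ has its spectrum in $[0,4]$. The extreme eigenvalues of $L_1$ are $(5\pm\sqrt{17})/2$, so $\kappa<11$ for all $n$.

### B. The Lower Bound

**Theorem 4.** *There is an absolute constant $C$ such that, on the network (18) with $M\ge8k+8$, every stabilizing protocol of width $k$ has*
$$J\ge\gamma^*+Me^{-C(k+1)}.$$

*Proof.* We first find the centralized optimum. For $x_l=0$,
$$|\epsilon|^2=|L_1(x_{\rm I},u_{\rm II})|^2+|L_1(u_{\rm I},0)|^2.$$
The states of type II are stable and do not enter the cost, so $u_{\rm II}$ can be optimized pointwise. A Schur complement in $L_1^2$ leaves
$$x_{\rm I}^\top(6I-K)^2(9I+K)^{-1}x_{\rm I}+u_{\rm I}^\top(4I+K)u_{\rm I}.\tag{19}$$
Diagonalizing $K$ shows that the optimal feedback is $u_{\rm I}=-f(K)x_{\rm I}$, where
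$$f(t)=\frac{6-t}{\sqrt{(4+t)(9+t)}}.$$
The filter gain of type I is $-1$. By Lemma 1, the optimal transfer matrix from $d'$ to $x_{\rm I}$ is
$$X_{\rm opt}(s)=\frac{I+(sI+f(K))^{-1}}{s+1}.$$
In particular, $X_{\rm opt}(1)=\frac12(I+\psi(K))$ with $\psi=1/(1+f)$.

Let $X$ be the corresponding transfer matrix for the given protocol, whose cost we may assume finite. The closed-loop maps of stabilizing controllers form an affine set, by the Youla parametrization [16]. Hence $J-\gamma^*$ is the squared $H_2$ distance to the optimal closed-loop map. Since $x_{\rm I}$ is part of $z_f$,
$$J-\gamma^*\ge\lambda_1^2\|X-X_{\rm opt}\|_2^2\ge2\lambda_1^2\|X(1)-X_{\rm opt}(1)\|_F^2.\tag{20}$$

Number the followers of type I modulo $n$, and put $m=2k+1$. For an index $o$, consider the block with rows $o+a$ and columns $o-b$, where $1\le a,b\le m$. Its rows belong to an arc of the cycle that contains none of its columns. The followers on this arc, together with their controllers, are influenced from outside only through two messages. This block of $X(s)$ therefore has rank at most $2k$ as a rational matrix. Thus the block of $X(1)$ is singular.

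We show that the same block of $X_{\rm opt}(1)$ is not too close to singular. Continue $f$ analytically to $\mathbb C\setminus[-9,-4]$. The equation $f^2=1$ forces $t=0$, and $f(0)=1$. Hence $\psi$ is analytic on this domain. It is bounded near the cut and is $O(|t|)$ at infinity. Cauchy's formula gives constants $\psi_0,\psi_1$ with
$$\psi(t)=\psi_0+\psi_1t-\frac1\pi\int_4^9\frac{\varphi(\tau)}{1+\varphi(\tau)^2}\,\frac{d\tau}{t+\tau},\qquad\varphi(\tau)=\frac{6+\tau}{\sqrt{(\tau-4)(9-\tau)}}.$$
The entries of our block have offsets $a+b\in[2,n-2]$, so $I$ and $K$ do not contribute.

Define $\varrho\in(0,1)$ by $\varrho+\varrho^{-1}=\tau+2$. Direct substitution shows that the entry of $(K+\tau I)^{-1}$ at offset $j\in[0,n]$ is
$$(-1)^j\frac{\varrho^j+\varrho^{n-j}}{(\varrho^{-1}-\varrho)(1-\varrho^n)}.$$
Both $[\varrho^{a+b}]$ and $[\varrho^{n-a-b}]$ are positive semidefinite. After sign changes of rows and columns, the block of $X_{\rm opt}(1)$ is therefore symmetric and dominates
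$$c_0\int_{I_0}[\varrho^{a+b}]_{a,b=1}^m\,d\varrho.$$
Here $c_0>0$ and the interval $I_0\subset(0,1)$ do not depend on $n$ or $m$.

The quadratic form of this integral is the squared $L_2(I_0)$ norm of a polynomial of degree at most $m$. The orthonormal Legendre polynomials of $I_0$ up to degree $m$ have coefficients bounded by $e^{Cm}$. Expanding in them shows that the least eigenvalue is at least $e^{-Cm}$, after enlarging $C$.

Each block of $X(1)-X_{\rm opt}(1)$ thus has Frobenius norm at least $e^{-Cm}$. There are $n$ choices of $o$, and each entry belongs to at most $m$ blocks. Hence
$$\|X(1)-X_{\rm opt}(1)\|_F^2\ge\frac nm\,e^{-2Cm}.$$
Together with (20), this proves the theorem. ∎

**Remark 3.** Attaining $J\le\gamma^*+\delta M$ on all networks (18) requires width $\Omega(\log(1/\delta))$ as $\delta\to0$. The same holds for the largest local order, because a protocol of local order $k$ can be implemented with width $k+1$. Theorem 2 attains both bounds. The optimal width and the optimal order on this family are therefore $\Theta(\log(1/\delta))$.

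## V. Examples

### A. An Unbounded Improvement

Let $M\ge2$ followers form a path, with a single leader attached to follower 1. Take $S=0$, $R=1$, $y_i=x_i+d_i$ and $z_i=u_i$. Let $\dot x_i=-x_i+u_i$ for $i<M$, and $\dot x_M=x_M+u_M$. These followers are regular and satisfy all assumptions of [1].

For $i<M$ we have $G_i=0$ and $\gamma_i^*=0$. For the last follower, $P_M=2$, $G_M=-2$ and $\gamma_M^*=8$. Since $(L_1^2)_{MM}=2$, the best cost of the protocol of [1] is $\gamma_0=16$.

For given $u_M$, the minimum of $|L_1u|^2$ is $u_M^2/(L_1^{-2})_{MM}$. Since $(L_1^{-1})_{ij}=\min\{i,j\}$, formula (6) gives
$$\gamma^*=\frac{48}{M(M+1)(2M+1)}.$$
By Theorem 3, our protocol approaches this value. The improvement factor thus approaches $M(M+1)(2M+1)/3$, which is $182$ for six followers.

### B. The Alternating Cycle

For (18), the isolated optimal costs are $2$ and $0$. The condition of [1, Theorem 4] requires $\gamma>4n\lambda_M^2\approx83.2\,n$. The best gains in that protocol give $\gamma_0=12n$. By (6) and (19),
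$$\gamma^*=6n+\operatorname{tr}\big[(6I-K)(4I+K)^{1/2}(9I+K)^{-1/2}\big],$$
which is approximately $8.87\,n$ for large $n$. Theorem 2 comes within $\delta n$ of this value with $\ell=O(\log(2/\delta))$ and a gain independent of $n$.

## VI. Conclusion

For heterogeneous followers on undirected graphs, a locally designed protocol meets every strict $H_2$ containment bound that a centralized LTI controller can meet. Under the uniform conditions of Theorem 2, its order is at most logarithmic in the network size at fixed accuracy. For bounded $\kappa$, its logarithmic dependence on the accuracy is optimal in the worst case among LTI protocols.

As in [1], links are free of noise and delay, and our accuracy guarantee uses a large gain $\mu$. We have not shown that the factor $\min\{\kappa,1/\delta\}$ in Theorem 2 is necessary.
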